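\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf A sharp convergence threshold for imitation dynamics\\ in potential population games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when imitation leads to Nash equilibrium in potential population games, in a fully mixed population or on an undirected connected community network. To the dynamics we attach a spread $\sigma\ge1$, which compares how the net imitation rates of different pairs of actions vanish at ties. If the game has a \L ojasiewicz-type exponent $\theta$ with $\theta\sigma<1$ at one accumulation point of a trajectory, then the population configuration has finite length and converges to a single Nash equilibrium of the game restricted to its initial support. For analytic potentials this covers all dynamics of spread one, with no assumption on the equilibria. For every $\theta\in[1/2,1)$, the conclusion can fail when $\theta\sigma=1$. The same construction gives a six-action game, with polynomial potential and polynomial rates, in which an open set of fully supported trajectories has no Nash accumulation point. Hence the convergence theorem of Zino, Como, and Fagnani requires an additional hypothesis.
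\end{abstract}

\section{Introduction}

In imitation dynamics, players meet in pairs, compare rewards, and tend to copy the more successful action \cite{Weibull,Sandholm}. In a potential game this raises the potential and drives the population towards rest points. Since an extinct action cannot be copied, some rest points are not Nash equilibria. The question is whether a population in which all actions are initially present avoids them, and whether it settles down at all.

Zino, Como, and Fagnani \cite[Theorem 6]{ZCF} state that such a population approaches the set of Nash equilibria whenever the net flow between any two actions points to the better one. Their later work \cite{CFZ} treats community networks. There, the limit set may include rest points that are not Nash equilibria, and convergence to a Nash equilibrium is stated when the equilibria are isolated and fully supported. For the replicator equation with symmetric linear rewards, convergence to a point is due to Losert and Akin \cite{LA}. \L ojasiewicz's method \cite{Loj,Kurdyka} gives convergence of gradient-like systems under an angle condition \cite{Lageman}, and has been applied to population dynamics in \cite{Benaim}. It has recently been extended to mirror flows \cite{CFS}, of which the replicator equation is the entropic instance. For Euclidean follow-the-regularized-leader dynamics, \cite{APPS} shows that first-order optimality can fail for a smooth potential and holds for analytic ones.

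This paper shows that, for general imitation dynamics, analyticity is not the dividing line. The outcome depends on the product of the \emph{spread} $\sigma$ of the dynamics and an \emph{exponent} $\theta$ of the game, both defined below.

When $\theta\sigma<1$, Theorem \ref{thm:main} strengthens the conclusion of \cite{ZCF} to finite length and convergence to a single Nash equilibrium, on every undirected connected network. Equilibria may form continua and lie on the boundary, and no angle condition is assumed. The theorem applies to all analytic potentials when $\sigma=1$, which includes the examples of dynamics in \cite{ZCF,CFZ}, and to all potential games with linear rewards when $\sigma<2$. Its special case of the fully mixed replicator equation should be regarded as known.

Some hypothesis beyond those of \cite{ZCF} is unavoidable, because \cite[Theorem 6]{ZCF} is false as stated. Theorem \ref{thm:counter} disproves it with a polynomial potential and net rates that are linear in the reward difference for one pair of actions and cubic for the others. It also gives failure at $\theta\sigma=1$ for every $\theta\in[1/2,1)$. The two theorems together identify the families of response functions of finite order that guarantee convergence in all analytic potential games: their members must all have the same order (Corollary \ref{cor:iff}).

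Section \ref{sec:model} presents the model and the spread. Section \ref{sec:asymptotics} proves the convergence theorem. Section \ref{sec:examples} contains applications and the counterexample, and Section \ref{sec:conclusion} lists open questions. Two auxiliary proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $\delta^{(i)}$ is the $i$th coordinate vector, and $\R_+=[0,\infty)$.

\section{Population Games and Imitation on Networks}\label{sec:model}

Let $\mc A$ be a set of $n\ge2$ actions, and let $\mc X=\{x\in\R_+^{\mc A}:\sum_ix_i=1\}$ be the set of \emph{configurations}. A population game is a Lipschitz reward map $r:\mc X\to\R^{\mc A}$. We write $\bar r(x)=r(x)\cdot x$. For nonempty $\mc S\subseteq\mc A$, the Nash equilibria of the game restricted to $\mc S$ form the set
$$\mc N_{\mc S}=\{x\in\mc X:\ x_i>0\Rightarrow i\in\mc S,\ r_i(x)=\max_{j\in\mc S}r_j(x)\}.$$
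We put $\mc N=\mc N_{\mc A}$. The set $\mc Z$ of \emph{critical configurations} consists of those $x$ with $r_i(x)=r_j(x)$ whenever $x_ix_j>0$.

We use the network model of \cite{CFZ}. A \emph{network} has $m$ communities, with masses $\eta_h>0$ summing to one, and a nonnegative $m\times m$ interaction matrix $W$ with positive diagonal. All networks here are undirected and connected, that is, $W$ is symmetric and irreducible. A \emph{state} is a nonnegative matrix $z=(z_{ih})$ with $\sum_iz_{ih}=\eta_h$, and its configuration is $x_i=\sum_hz_{ih}$.

\begin{definition}[Imitation dynamics]
Let $f_{ij}:\mc X\to\R_+$ be Lipschitz functions whose \emph{net rates} $g_{ij}=f_{ji}-f_{ij}$ satisfy
\begin{equation}\label{eq:sign}
\sgn g_{ij}(x)=\sgn\big(r_i(x)-r_j(x)\big).
\end{equation}
The associated imitation dynamics is
\begin{equation}\label{eq:network}
\dot z_{ih}=\sum_{j,k}W_{hk}\big(z_{jh}z_{ik}f_{ji}(x)-z_{ih}z_{jk}f_{ij}(x)\big).
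\end{equation}
\end{definition}\medskip

Every initial state gives a unique solution, which remains a state for all $t\ge0$ \cite[Proposition 1]{CFZ}. Summing over $h$ yields
\begin{equation}\label{eq:aggregate}
\dot x_i=\sum_j\Lambda_{ij}g_{ij}(x),\qquad\Lambda_{ij}=\sum_{h,k}z_{ih}W_{hk}z_{jk}.
\end{equation}
Here $\Lambda_{ij}=\Lambda_{ji}\le\bar w\,x_ix_j$, where $\bar w$ is the largest entry of $W$. For $m=1$ and $W=1$ we recover the \emph{fully mixed} dynamics of \cite{ZCF},
\begin{equation}\label{eq:mixed}
\dot x_i=x_i\sum_jx_jg_{ij}(x).
\end{equation}
Any antisymmetric Lipschitz family $g_{ij}$ satisfying \eqref{eq:sign} is admissible: take $f_{ij}=C+g_{ji}/2$ with $C$ large.

Condition \eqref{eq:sign} fixes the direction of each flow but not the relative speeds of different flows. The following quantity compares these speeds.

\begin{definition}[Spread]
An \emph{envelope} is a pair of nondecreasing functions $\varphi_\pm:(0,\infty)\to(0,\infty)$ such that
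$$\varphi_-(|r_i-r_j|)\le|g_{ij}|\le\varphi_+(|r_i-r_j|)$$
for all $i,j$ and all configurations with $r_i\ne r_j$. The \emph{spread} $\sigma\in[1,\infty]$ is the infimum of the $\lambda\ge1$ for which some envelope satisfies
\begin{equation}\label{eq:spread}
\int_0^1\frac{\varphi_+(s^\lambda)}{\varphi_-(s)}\,\frac{\de s}{s}<\infty.
\end{equation}
\end{definition}\medskip

Envelopes always exist. One can take $\varphi_+$ constant, and let $\varphi_-(s)$ be the smaller of $1$ and $\inf\{|g_{ij}(x)|:|r_i(x)-r_j(x)|\ge s\}$, which is positive by compactness.

\begin{example}[Power bounds]\label{ex:power}
If, for some $0<p\le q$ and $c,C>0$,
\begin{equation}\label{eq:power}
c|r_i-r_j|^q\le|g_{ij}|\le C|r_i-r_j|^p,
\end{equation}
then \eqref{eq:spread} holds for all $\lambda>q/p$. Hence $\sigma\le q/p$.
\end{example}

\begin{example}[Response functions]\label{ex:response}
A \emph{response function of order $p\ge1$} is an odd, increasing, locally Lipschitz $\varphi:\R\to\R$ such that $\varphi(s)/s^p$ has a finite positive limit as $s\downarrow0$. Let
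\begin{equation}\label{eq:response}
g_{ij}=K_{ij}\varphi_{ij}(r_i-r_j),
\end{equation}
with response functions $\varphi_{ij}=\varphi_{ji}$ and constants $K_{ij}=K_{ji}>0$. Then \eqref{eq:power} holds with $p$ and $q$ the smallest and largest orders. The replicator equation, the arctangent rates of \cite{ZCF}, and the logistic rates of \cite{CFZ} have order one for all pairs, so their spread is one.
\end{example}

\begin{example}[Flat rates]
Let $|g_{ij}|=\exp(-K_{ij}/|r_i-r_j|)$ with $K_{ij}=K_{ji}>0$. The envelope $\varphi_-(s)=e^{-\max K_{ij}/s}$, $\varphi_+(s)=e^{-\min K_{ij}/s}$ satisfies \eqref{eq:spread} for all $\lambda>1$. Thus $\sigma=1$, although the rates of different pairs need not be comparable up to constants.
\end{example}\medskip

The next lemma, proved in the Appendix, is our main tool for handling the network.

\begin{lemma}\label{lem:basic}
(i) The support of $x(t)$ does not depend on $t$.

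(ii) There is $\kappa>0$ such that, in every state, any two actions $i,j$ are joined by a chain $i=i_0,i_1,\dots,i_l=j$ with $l\le m+1$ and $\Lambda_{i_{s-1}i_s}\ge\kappa x_ix_j$ for $1\le s\le l$.
\end{lemma}\medskip

A classical argument shows that limits of interior trajectories are Nash equilibria \cite{Weibull}. We need the following form of it.

\begin{lemma}\label{lem:selection}
Let $\mc S$ be the support of $x(0)$. If $r_i(x(t))-r_j(x(t))$ converges for all $i,j\in\mc S$, then every accumulation point of $x(t)$ lies in $\mc N_{\mc S}$.
\end{lemma}
\begin{proof}
Let $\mc I$ be the nonempty set of $i\in\mc S$ such that $\lim(r_i-r_j)\ge0$ for all $j\in\mc S$. At every accumulation point, the actions in $\mc I$ are best in $\mc S$. It therefore suffices to show that $u=\sum_{i\in\mc I}x_i$ tends to $1$.

We may assume that $\mc J=\mc S\setminus\mc I$ is nonempty, so that $0<u<1$. There is $s>0$ such that $r_i-r_j\ge s$ on $\mc I\times\mc J$ for large $t$. At any such time, choose $i\in\mc I$ and $j\in\mc J$ with $x_ix_j\ge u(1-u)/n^2$. The chain joining them has positive weights, so it stays in $\mc S$ and has a step from $\mc I$ to $\mc J$. By antisymmetry of $g$,
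$$\dot u=\sum_{k\in\mc I,\,l\in\mc J}\Lambda_{kl}g_{kl}\ge\frac{\kappa\varphi_-(s)}{n^2}\,u(1-u).$$
Hence $u\to1$.
\end{proof}

\section{Asymptotic Behavior in Potential Population Games}\label{sec:asymptotics}

\begin{definition}
A function $\Phi:\mc X\to\R$ is a \emph{potential} of the game if, for all $x,y\in\mc X$,
$$\Phi(y)-\Phi(x)=\int_0^1r\big(x+s(y-x)\big)\cdot(y-x)\,\de s.$$
\end{definition}\medskip

This is the integrated form of the usual condition $\partial_i\Phi-\partial_j\Phi=r_i-r_j$. It gives $\dot\Phi=r\cdot\dot x$ along every $C^1$ curve in $\mc X$. By \eqref{eq:sign} and \eqref{eq:aggregate} we obtain the Lyapunov identity of \cite{ZCF,CFZ}:
\begin{equation}\label{eq:D}
\dot\Phi=D:=\frac12\sum_{i,j}\Lambda_{ij}|g_{ij}|\,|r_i-r_j|\ge0.
\end{equation}

\begin{remark}
The proof of \cite[Theorem 6]{ZCF} rests on \cite[Lemma 5]{ZCF}. That lemma asserts that $\Phi(x)>\Phi(\bar x)$ whenever $x$ is close to $\bar x\in\mc Z\setminus\mc N$ and gives positive mass to a best reply to $\bar x$. It fails for $\Phi=x_3-(x_1-x_2)^2$ and $\bar x=(1/2,1/2,0)$, at all points with $0<x_3<(x_1-x_2)^2$.
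\end{remark}\medskip

We use a different local property. It asks for one pair of actions that has a large reward gap and also enough players for the gap to matter.

\begin{definition}[Exponent]
A number $\theta\in(0,1)$ is an \emph{exponent} of the game at $\bar x\in\mc X$ if there are $c>0$ and a neighborhood $U$ of $\bar x$ in $\mc X$ with the following property. For each $x\in U$, with $\Delta=|\Phi(x)-\Phi(\bar x)|$, some pair $i,j$ satisfies both
\begin{equation}\label{eq:exponent}
x_ix_j|r_i-r_j|\ge c\Delta\quad\text{and}\quad|r_i-r_j|\ge c\Delta^\theta.
\end{equation}
\end{definition}\medskip

These are analogues of the Bochnak--\L ojasiewicz inequality \cite{BL} and of the \L ojasiewicz gradient inequality, required of the same pair. We establish them along a curve of nearly worst points, following an idea of Kurdyka \cite{Kurdyka}.

We use three standard facts about globally subanalytic sets and functions \cite{vdDM}. The class is closed under first-order definitions. Every globally subanalytic family of nonempty sets has a globally subanalytic selection. A bounded globally subanalytic function of $\delta>0$ is, for small $\delta$, a convergent power series in $\delta^{1/d}$ for some positive integer $d$. The class contains all semialgebraic functions on $\mc X$, and the restrictions to $\mc X$ of functions that are real analytic near $\mc X$. We call the latter \emph{analytic}.

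\begin{lemma}\label{lem:exponent}
A game with a globally subanalytic potential has an exponent at every $\bar x\in\mc X$.
\end{lemma}
\begin{proof}
Let $\Delta(x)=|\Phi(x)-\Phi(\bar x)|$. We may assume $\Delta\not\equiv0$, so $\Delta$ takes all small positive values. Call a pair $i,j$ \emph{eligible} at $x$ if $x_ix_j|r_i-r_j|\ge\Delta(x)/(4n^2)$. Let $R(x)$ be the largest gap $|r_i-r_j|$ of an eligible pair, or $0$ if there is none. Reward differences are derivatives of $\Phi$ extended by continuity, so $R$ is globally subanalytic. Select a globally subanalytic curve $y(\delta)\in\mc X$ with
$$\Delta(y(\delta))=\delta,\qquad R(y(\delta))\le\delta+\inf_{\Delta(x)=\delta}R(x).$$
For small $\delta$, each coordinate is either constant or of the form $y_i(0)+B_i\delta^{k_i}+\cdots$, with $B_i\ne0$ and $k_i>0$. These series can be differentiated term by term.

Fix $j$ with $y_j(0)\ge1/n$. Differentiating $\Phi(y(\delta))-\Phi(\bar x)=\pm\delta$ gives
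$$\sum_i(r_i-r_j)\,y_i'(\delta)=\pm1.$$
So for each small $\delta$ there is $i$ with $|r_i-r_j|\,|y_i'|\ge1/n$. Since rewards are bounded, this index has $k_i\le1$ once $\delta$ is small. It follows that $\delta|y_i'|\le2y_i$, whether or not $y_i(0)=0$. As $y_j\ge1/(2n)$, the pair $i,j$ is eligible.

Let $k$ be the minimum of $1/2$ and all the $k_i$. Then $R(y(\delta))\ge1/(n|y_i'|)\ge c\delta^{1-k}$ for some $c>0$. Hence $R(x)\ge c\delta^{1-k}-\delta\ge(c/2)\delta^{1-k}$ whenever $\Delta(x)=\delta$ is small. Thus $1-k$ is an exponent.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a potential population game and a solution of an imitation dynamics \eqref{eq:network} of spread $\sigma$ on an undirected connected network. Let $\mc S$ be the support of $x(0)$. Suppose that, at some accumulation point of $x(t)$, the game has an exponent $\theta$ with
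$$\theta\sigma<1.$$
Then $\int_0^\infty\|\dot x\|\,\de t<\infty$, and $x(t)$ converges to a point $x^*\in\mc N_{\mc S}$. Moreover:
\begin{enumerate}
\item[(i)] if \eqref{eq:power} holds with $\theta q<p$, then
$$\|x(t)-x^*\|=O\Big(t^{-\frac{p-\theta q}{(p+1)\theta q}}\Big);$$
\item[(ii)] if $f_{ij}(x^*)>0$ for all distinct $i,j$ in the support of $x^*$, then $z_{ih}(t)\to x_i^*\eta_h$ for all $i,h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x^*$ be the given accumulation point, and let $U$ be the neighborhood on which \eqref{eq:exponent} holds. By \eqref{eq:D}, $\Delta(t)=\Phi(x^*)-\Phi(x(t))$ decreases to $0$, and $\dot\Delta=-D$. If $\Delta$ vanishes at a finite time, then all $\Lambda_{ij}g_{ij}$ vanish afterwards and $x(t)$ is eventually constant. For the proof of finite length and of (i) we may therefore assume $\Delta>0$.

When $x(t)\in U$, take a pair $i,j$ as in \eqref{eq:exponent} and its chain from Lemma \ref{lem:basic}. Some step of the chain has reward gap at least $|r_i-r_j|/(m+1)$. Keeping only this step in \eqref{eq:D}, we get constants $c_1,c_2>0$ such that
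\begin{equation}\label{eq:lower}
D\ge c_1\Delta\,\varphi_-(c_2\Delta^\theta).
\end{equation}
Next, for any $s>0$, split the pairs in \eqref{eq:aggregate} according to whether their reward gap exceeds $s$. This gives
\begin{equation}\label{eq:speed}
\|\dot x\|\le\sum_{i,j}\Lambda_{ij}|g_{ij}|\le\frac{2D}{s}+\bar w\,\varphi_+(s).
\end{equation}

Choose $\lambda<1/\theta$ and an envelope satisfying \eqref{eq:spread}. Fix $\theta_1\in(\theta,1/\lambda)$ and put $\theta_2=\lambda\theta_1<1$. For large $t$ we have $c_2\Delta^\theta\ge\Delta^{\theta_1}$. Using \eqref{eq:lower}, and \eqref{eq:speed} with $s=\Delta^{\theta_2}$, we find $\|\dot x\|\le D\,\psi(\Delta)$ whenever $x(t)\in U$ and $t$ is large, where
$$\psi(\delta)=\frac{2}{\delta^{\theta_2}}+\frac{\bar w}{c_1}\,\frac{\varphi_+(\delta^{\theta_2})}{\delta\,\varphi_-(\delta^{\theta_1})}.$$
By \eqref{eq:spread} and the substitution $s=\delta^{\theta_1}$, the function $\psi$ is integrable near $0$. Put $\Psi(\delta)=\int_0^\delta\psi$. If $t_1$ is large and $x(t)\in U$ on $[t_1,t_2]$, then
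\begin{equation}\label{eq:length}
\int_{t_1}^{t_2}\|\dot x\|\,\de t\le\Psi(\Delta(t_1)).
\end{equation}

We conclude by \L ojasiewicz's trapping argument. Let $U$ contain the closed ball of radius $\varrho$ about $x^*$ in $\mc X$. Choose a large $t_1$ with $\|x(t_1)-x^*\|+\Psi(\Delta(t_1))<\varrho$. By \eqref{eq:length}, $x(t)$ never reaches distance $\varrho$ from $x^*$ after $t_1$. So it has finite length and converges to $x^*$. Lemma \ref{lem:selection} gives $x^*\in\mc N_{\mc S}$.

(i) With the envelope \eqref{eq:power}, inequality \eqref{eq:lower} reads $-\dot\Delta\ge c_3\Delta^{1+\theta q}$, so $\Delta=O(t^{-1/(\theta q)})$. Take $s=\Delta^{\theta_3}$ in \eqref{eq:speed}, where $\theta_3=(1+\theta q)/(1+p)<1$. Both terms are then $O(D\Delta^{-\theta_3})$. Integration gives $\|x(t)-x^*\|=O(\Delta^{1-\theta_3})$, which is the stated rate.

(ii) Let $\Omega$ be the $\omega$-limit set of $z(t)$. It is compact and consists of entire orbits with configuration $x^*$. Let $i,j$ range over the support of $x^*$, where $f_{ij}(x^*)=f_{ji}(x^*)$.

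All such $z_{ih}$ are positive on $\Omega$. Otherwise, by connectivity, there are $h,k$ with $W_{hk}>0$ and $z_{ih}=0<z_{ik}$. Then \eqref{eq:network} gives $\dot z_{ih}>0$, so $z_{ih}$ was negative just before, which is impossible.

The relative entropy $H=\sum_{i,h}z_{ih}\log\frac{z_{ih}}{x_i^*\eta_h}$ is nonnegative and vanishes only at $z_{ih}=x_i^*\eta_h$. On $\Omega$, symmetrizing in $i,j$ and in $h,k$ gives
$$\dot H=-\frac14\sum_{i,j,h,k}f_{ij}W_{hk}(z_{jh}z_{ik}-z_{ih}z_{jk})\log\frac{z_{jh}z_{ik}}{z_{ih}z_{jk}}.$$
At a maximizer of $H$ on $\Omega$ we have $\dot H=0$, so $z_{jh}z_{ik}=z_{ih}z_{jk}$ whenever $W_{hk}>0$. Summing over $j$ and using connectivity, $z_{ih}/\eta_h$ does not depend on $h$. Thus $\max_\Omega H=0$.
\end{proof}

Together with Lemma \ref{lem:exponent}, the theorem gives a statement that needs no knowledge of the accumulation points.

\begin{corollary}\label{cor:analytic}
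Let the potential be globally subanalytic, for instance analytic or semialgebraic, and let $\sigma=1$. On every undirected connected network and from every initial state, $x(t)$ has finite length and converges to a point of $\mc N_{\mc S}$.
\end{corollary}

\section{Examples}\label{sec:examples}

We first revisit the two classes of games considered in \cite{ZCF}, and then show that the threshold in Theorem \ref{thm:main} is sharp. As before, $\mc S$ is the support of $x(0)$.

\subsection{Linear rewards}

\begin{lemma}\label{lem:linear}
A potential game with affine rewards has exponent $1/2$ at every configuration.
\end{lemma}\medskip

The proof is in the Appendix. In these games, therefore, $x(t)$ converges to a point of $\mc N_{\mc S}$ under every imitation dynamics with $\sigma<2$. In particular this holds under \eqref{eq:power} with $q<2p$, which extends the continuous-time convergence result of \cite{LA} to rates of unequal orders and to networks.

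\subsection{Congestion games}

Let $A$ be a zero-one matrix recording the resources used by each action, and let $\ell_k$ be the Lipschitz reward function of resource $k$. The game $r(x)=A^T\ell(Ax)$ has potential $\sum_k\int_0^{(Ax)_k}\ell_k$. If the $\ell_k$ are analytic near $[0,1]$ or piecewise polynomial, Corollary \ref{cor:analytic} applies, whether or not they are monotone. If they are nonincreasing, the potential is concave, and then the conclusion of \cite[Theorem 6]{ZCF} is valid for any spread.

\begin{proposition}
If the potential is concave, then $\dist(x(t),\mc N_{\mc S})\to0$ for every imitation dynamics on an undirected connected network.
\end{proposition}
\begin{proof}
By LaSalle's principle, $D=0$ on the $\omega$-limit set of $z(t)$. By Lemma \ref{lem:basic}(ii), all accumulation points of $x(t)$ then lie in $\mc Z$.

We adapt an argument of Mangasarian \cite{Mangasarian}. Let $x,y\in\mc Z$ have the same support, so that $r(x)\cdot(y-x)=r(y)\cdot(y-x)=0$. Concavity gives $\Phi(x)=\Phi(y)$, and hence $\Phi(v)-\Phi(y)\le r(x)\cdot(v-y)$ for all $v\in\mc X$. Taking $v=y+s(\delta^{(i)}-y)$ and letting $s\downarrow0$, we get $r_i(y)-\bar r(y)\le r_i(x)-\bar r(x)$. By symmetry, equality holds.

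Thus reward differences take finitely many values on $\mc Z$. They are constant on the connected set of accumulation points, and Lemma \ref{lem:selection} applies.
\end{proof}

\subsection{Failure at and above the threshold}

\begin{theorem}\label{thm:counter}
Let $\alpha,\beta$ be response functions of orders $p<q$, and let $a\ge2$ be a real number with $ap\le(a-1)q$. There is a potential game with six actions, polynomial if $a$ is an integer, and there are rates \eqref{eq:response} with $\varphi_{12}=\alpha$ and $\varphi_{ij}=\beta$ for all other pairs, with the following property. For a nonempty open set of fully supported initial configurations, the set of accumulation points of the solution of \eqref{eq:mixed}
\begin{enumerate}
\item[(i)] contains a segment and no Nash equilibrium, so that $\liminf_{t\to\infty}\dist(x(t),\mc N)>0$;
\item[(ii)] contains a point at which $1-1/a$ is an exponent.
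\end{enumerate}
\end{theorem}\medskip

In the construction, actions $1$ and $2$ carry almost all the mass, while actions $3$ and $4$ die out slowly. The ratio $x_3/x_4$ and the difference $x_1-x_2$ drive each other through a relaxation oscillation of van der Pol type \cite{vdP}. At every accumulation point one of the actions $5,6$ is strictly better than $1$ and $2$, but each of them loses mass over a full cycle. This last device, unused coordinates whose cumulative gain is negative, also appears in \cite{APPS}. There the oscillation comes from a non-analytic potential, whereas here it comes from the unequal orders.

Rescale $\alpha,\beta$ so that $\alpha(s)/s^p$ and $\beta(s)/s^q$ tend to $1$. Put
$$\gamma=(a-1)q\ge ap,\qquad B=\beta(1/2).$$
Choose $\zeta\in(0,1/2)$ with $\beta(\zeta)\le B/2048$, and an integer $N$ with $(3/4)^N<\zeta$. With $\xi=x_1-x_2$ and a small parameter $b>0$, define
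\begin{align*}
P(\xi)&=\tfrac92(3\xi^3-\xi),\\
E(\xi)&=1+b\xi+b^2\textstyle\int_0^\xi P,\\
V(\xi)&=\zeta-\big(\tfrac34(1-\xi)\big)^N.
\end{align*}
The game is $r=\nabla\Phi$, where
\begin{equation}\label{eq:game}
\Phi=-\frac{x_3^aE(\xi)+x_4^aE(-\xi)}{a}+x_5V(\xi)+x_6V(-\xi).
\end{equation}
The rewards are Lipschitz because $a\ge2$. We take $K_{12}=K$, to be chosen, $K_{14}=K_{23}=2$, and $K_{ij}=1$ for all other pairs.

Introduce the variables
$$M=\frac{x_3^a-x_4^a}{b(x_3^a+x_4^a)},\qquad L_i=\log\frac{x_i}{x_3^{\gamma+1}}\quad(i=5,6).$$
Let $\mc R$ be the set of fully supported configurations with
$$|\xi|\le\tfrac56,\qquad|M|\le3,\qquad x_3\le\eps,\qquad L_5,L_6\le0.$$
Put $\nu=a/(2b)$. A prime on $\xi$ or $M$ denotes the derivative in the rescaled time $\tau$ given by $\de\tau=\nu x_3^\gamma\,\de t$.

\begin{lemma}\label{lem:estimates}
One can choose $b$, then $K$, and then an arbitrarily small $\eps$, so that $256\gamma/\nu\le\log2$ and the following hold on $\mc R$:
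\begin{enumerate}
\item[(a)] $-2x_3^\gamma\le\dot x_3/x_3\le-x_3^\gamma$;
\item[(b)] $|M'-\xi|\le1/20$, and hence $|M'|\le1$;
\item[(c)] if $|M+P(\xi)|\ge1/8$, then $|\xi'|\ge16$ and $\xi'$ has the sign opposite to $M+P(\xi)$;
\item[(d)] $\dot L_5,\dot L_6\le B/1024$. Moreover, $\dot L_5\le-B/2$ if $\xi\le-1/3$, and $\dot L_6\le-B/2$ if $\xi\ge1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants in $O(b)$ depend only on $a$ and $q$. The symbol $o(\cdot)$ refers to $\eps\to0$, uniformly on $\mc R$, with all other parameters fixed.

On $\mc R$ we have $x_4=x_3(1+O(b))$ and $x_1+x_2=1-o(1)$. Also, $x_5$ and $x_6$ are $o(x_3^\gamma)$, hence $o(x_3^a)$. Differentiating \eqref{eq:game} gives
\begin{equation}\label{eq:r1}
r_1=-r_2=-\frac{b^2}{a}(x_3^a+x_4^a)\big(M+P(\xi)+o(1)\big),
\end{equation}
together with $r_3=-x_3^{a-1}E(\xi)$, $r_4=-x_4^{a-1}E(-\xi)$, $r_5=V(\xi)$, and $r_6=V(-\xi)$. For $i\in\{3,4\}$ and $j\in\{1,2\}$ it follows that
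$$\beta(r_i-r_j)=-x_3^\gamma\big(1+O(b)+o(1)\big).$$
The ratio $g_{34}/x_3^\gamma$ is bounded, and so are all the $g_{ij}$. Since $x_1+2x_2=(3-\xi)/2+o(1)$ and $2x_1+x_2=(3+\xi)/2+o(1)$, equation \eqref{eq:mixed} gives
\begin{align*}
\dot x_3/x_3&=-x_3^\gamma\big((3-\xi)/2+O(b)+o(1)\big),\\
\dot x_4/x_4&=-x_3^\gamma\big((3+\xi)/2+O(b)+o(1)\big).
\end{align*}
Here $(3-\xi)/2\in[13/12,23/12]$. From $bM=\tanh\big(\frac a2\log\frac{x_3}{x_4}\big)$ we get $M'=\xi+O(b)+o(1)$. Fix $b$ so small that $256\gamma/\nu\le\log2$ and that (a) and (b) hold for all small $\eps$. The $O(b)$ terms do not involve $K$.

Next,
$$\dot\xi=2Kx_1x_2\,\alpha(r_1-r_2)+o(x_3^\gamma),$$
and $x_1x_2\ge11/144-o(1)\ge1/16$. Suppose $|M+P(\xi)|\ge1/8$ and $\eps$ is small. By \eqref{eq:r1}, $r_1-r_2$ has the sign opposite to $M+P(\xi)$ and modulus at least $b^2x_3^a/(8a)$. As $ap\le\gamma$,
$$|\alpha(r_1-r_2)|\ge\tfrac12\big(b^2/(8a)\big)^px_3^\gamma.$$
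With $K=272\,\nu\,(8a/b^2)^p$, the derivative $\xi'$ has the required sign and $|\xi'|\ge17-o(1)$. This proves (c).

Finally, $\dot L_5=\beta(V(\xi))+o(1)$ and $\dot L_6=\beta(V(-\xi))+o(1)$. We have $V\le\zeta$ on $[-1,1]$ and $V\le\zeta-1\le-1/2$ on $[-1,-1/3]$. This proves (d).
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:counter}:}
Consider the nonempty open set of fully supported initial configurations with
\begin{gather*}
\tfrac13<\xi<\tfrac56,\qquad-2<M<-\tfrac12,\qquad x_3<\eps,\\
L_5,L_6<-B/(\nu x_3^\gamma).
\end{gather*}
Steps 1 and 2 apply for as long as the solution remains in $\mc R$. Step 3 shows that it remains there forever. We use that $P$ is odd, $P(1/3)=-1$, $P(5/6)>4$, $P\ge-1$ on $[0,5/6]$, and $P\ge-9/20$ on $[-1/3,1/10]$.

\emph{Step 1: the oscillation.} Suppose that at some time $\xi\ge1/3$ and $M\in[-2,-1/2]$. We measure durations in $\tau$.

By (c), $\xi'>0$ at $\xi=1/3$ when $M\le7/8$. Thus $\xi\ge1/3$ until $M$ reaches $7/8$. By (b), this takes more than one time unit.

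While $\xi\ge1/10$, we have $M'\ge1/20$. So within $62.5$ units of the start, either $\xi$ reaches $1/10$ or $M$ reaches $9/8$. In the second case $M+P(\xi)\ge1/8$ until $\xi$ reaches $1/10$, which by (c) takes at most $1/16$ further units. In both cases $\xi$ first reaches $1/10$ within $63$ units, with $M\in[7/8,19/16]$.

During the next $1/16$ unit, $M\ge13/16$. Hence $\xi'\le-16$ while $\xi\in[-1/3,1/10]$, and $\xi$ reaches $-1/3$ in that time, with $M\in[1/2,2]$.

Call the interval just described an \emph{upper phase}. It lasts at most $64$ units, $|M|\le2$ throughout, and $\xi\ge1/3$ during its first unit. Properties (b) and (c) are invariant under $(\xi,M)\mapsto(-\xi,-M)$. An upper phase is therefore followed by a \emph{lower phase} with the mirror properties, then by another upper phase, and so on.

\emph{Step 2: actions $5$ and $6$ stay rare.} Consider an upper phase and the following lower phase. Let $T$ be the value of $\de t/\de\tau=1/(\nu x_3^\gamma)$ at their start. They last at most $128$ units in total, so (a) and the bound $256\gamma/\nu\le\log2$ give $T\le\de t/\de\tau\le2T$ throughout. By (d), $L_6$ decreases during the first unit, by at least $BT/2$. In the remaining time it gains at most
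$$128\cdot2T\cdot B/1024=BT/4.$$
Hence $L_6$ never exceeds $L_6(0)$. The same argument applies to $L_5$ from the start of the first lower phase. Before that, $L_5$ gains at most $B/(4\nu x_3(0)^\gamma)$. By the choice of initial data, $L_5$ and $L_6$ stay strictly negative.

\emph{Step 3: invariance.} Up to and including a first time on the boundary of $\mc R$, we have $|M|\le2$, $x_3<\eps$, and $L_5,L_6<0$. By (c), $\xi'$ points strictly inward at $\xi=\pm5/6$, so these values cannot be reached either. Full support is preserved by Lemma \ref{lem:basic}. Thus the solution never leaves $\mc R$.

\emph{Step 4: accumulation points.} By (a), the derivative of $x_3^{-\gamma}$ with respect to $t$ lies in $[\gamma,2\gamma]$. So $x_3\to0$ and $\tau\to\infty$, and there are infinitely many phases. Also $x_4,x_5,x_6\to0$. All accumulation points therefore lie on the edge $x_1+x_2=1$, and they include the segment $|\xi|\le1/3$ of that edge. On the edge, $r_1=r_2=0$, whereas
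$$\max\{r_5,r_6\}=V(|\xi|)\ge\zeta-(3/4)^N>0.$$
No point of the edge is a Nash equilibrium. Since $\mc N$ is closed, (i) follows.

For (ii), take $\bar x=(1/2,1/2,0,0,0,0)$, where $\Phi=0$. For $x$ near $\bar x$, put $\mu=\max\{x_3^a,x_4^a,x_5,x_6\}$. Both $|\Phi(x)|$ and $|r_1(x)|$ are at most a constant times $\mu$. If $\mu=x_i$ with $i\in\{5,6\}$, then $|r_i-r_1|\ge V(0)/2$. If $\mu=x_i^a$ with $i\in\{3,4\}$, then $|r_i-r_1|\ge x_i^{a-1}/2$. In either case the pair $i,1$ satisfies \eqref{eq:exponent} with $\theta=1-1/a$.\hfill$\blacksquare$\medskip

\begin{example}[Polynomial rates]
Take $\alpha(s)=s$, $\beta(s)=s^3$, and $a=2$. The potential and the vector field are polynomial, and each net rate is an increasing function of the reward difference alone. All hypotheses of \cite[Theorem 6]{ZCF} hold, and its conclusion fails on an open set of initial configurations.
\end{example}

\begin{example}[The critical case]
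Given $\theta\in[1/2,1)$, take $p=1$, $q=1/\theta$, and $a=1/(1-\theta)$, so that $ap=(a-1)q$. By Theorem \ref{thm:counter}(ii), $\theta$ is an exponent at an accumulation point. Example \ref{ex:response} gives $\sigma\le1/\theta$, and Theorem \ref{thm:main} excludes strict inequality. Thus the conclusion of Theorem \ref{thm:main} can fail when $\theta\sigma=1$.
\end{example}\medskip

\begin{corollary}\label{cor:iff}
Let $\mc F$ be a nonempty family of response functions, each of some finite order. Consider all dynamics \eqref{eq:response} with $\varphi_{ij}\in\mc F$ and arbitrary $K_{ij}>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] all members of $\mc F$ have the same order;
\item[(ii)] in every game with analytic potential, on every undirected connected network, every trajectory $x(t)$ converges to a point of $\mc N_{\mc S}$;
\item[(iii)] in every six-action game with polynomial potential, every fully supported solution of \eqref{eq:mixed} has an accumulation point in $\mc N$.
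\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), $\sigma=1$ by Example \ref{ex:response}, so Corollary \ref{cor:analytic} gives (ii). Clearly (ii) implies (iii). If $\mc F$ has members of orders $p<q$, then Theorem \ref{thm:counter} with an integer $a\ge\max\{2,q/(q-p)\}$ contradicts (iii).
\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

Copying the better action does not by itself lead to Nash equilibrium in a potential game, even when all data are polynomial. It does lead to a single Nash equilibrium of the game restricted to the initial support when $\theta\sigma<1$ at an accumulation point, on any undirected connected network. For $\theta\in[1/2,1)$, this inequality cannot be relaxed.

Three questions remain. First, our counterexample has nonlinear rewards, so we do not know whether the bound $\sigma<2$ is optimal for linear ones. Second, we have not determined the least number of actions for which Theorem \ref{thm:counter} holds. Third, identity \eqref{eq:D} uses the symmetry of $W$, and general directed networks call for another argument.

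\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lem:basic}:}
(i) By \eqref{eq:aggregate}, $|\dot x_i|\le Cx_i$ for some constant $C$. Hence $x_i(0)e^{-Ct}\le x_i(t)\le x_i(0)e^{Ct}$.

(ii) Let $w$ be the smallest positive entry of $W$, and let $\eta_*=\min_h\eta_h$. Let $d(h)$ be a most played action in community $h$, so that $z_{d(h)h}\ge\eta_*/n$. Choose communities $h,k$ with $z_{ih}\ge x_i/m$ and $z_{jk}\ge x_j/m$, and a path $h=h_1,\dots,h_l=k$ in the network with $l\le m$. The chain
$$i,\ d(h_1),\ \dots,\ d(h_l),\ j$$
has at most $m+1$ steps, with repetitions allowed. Its first and last weights are at least $wx_i\eta_*/(mn)$ and $wx_j\eta_*/(mn)$. The others are at least $w(\eta_*/n)^2$. So $\kappa=w\,(\eta_*/(mn))^2$ suffices.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Lemma \ref{lem:linear}:}
Fix $\bar x$ and $j$ with $\bar x_j>0$. Put $\rho_i=r_i-r_j$ and $\mc T=\{i:\bar x_i=0\}$. We work face by face, as is also done in \cite{APPS}. For $\mc J\subseteq\mc T$, the face where the coordinates in $\mc J$ vanish contains $\bar x$. On it, $\Phi$ is a polynomial of degree at most two in $(x_i)_{i\notin\mc J\cup\{j\}}$, with partial derivatives $\rho_i$. For $y$ in this face near $\bar x$,
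\begin{equation}\label{eq:quadratic}
|\Phi(y)-\Phi(\bar x)|\le C\max_{i\notin\mc J}\rho_i(y)^2.
\end{equation}
This is immediate if the gradient on the face is nonzero at $\bar x$, and otherwise follows by diagonalizing the Hessian. As there are finitely many faces, one $C$ and one neighborhood serve for all $\mc J$.

Let $x$ be near $\bar x$, with $\Delta=|\Phi(x)-\Phi(\bar x)|>0$. For $\eps\in(0,1]$, put $\mc J=\{i\in\mc T:x_i\le\eps\sqrt\Delta\}$. Obtain $y$ from $x$ by moving the mass of $\mc J$ to $j$, so that $\|y-x\|\le2n\eps\sqrt\Delta$. Taylor's formula at $x$ and \eqref{eq:quadratic} give
$$\Delta\le\sum_{i\in\mc J}x_i|\rho_i(x)|+C'\max_{i\notin\mc J}\rho_i(x)^2+C'\eps^2\Delta,$$
where $C'$ does not depend on $\eps$. Fix $\eps$ with $C'\eps^2\le1/2$. Then one of the first two terms is at least $\Delta/4$.

If it is the first, some $i\in\mc J$ has $x_i|\rho_i|\ge\Delta/(4n)$, and hence $|\rho_i|\ge\sqrt\Delta/(4n\eps)$. If it is the second, some $i\notin\mc J$ has $|\rho_i|\ge\sqrt{\Delta/(4C')}$. This index satisfies $x_i\ge\eps\sqrt\Delta$, by the definition of $\mc J$ if $i\in\mc T$, and because $x$ is near $\bar x$ otherwise. In both cases, since $x_j\ge\bar x_j/2$, the pair $i,j$ satisfies \eqref{eq:exponent} with $\theta=1/2$.\hfill$\blacksquare$

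\end{document}
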